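\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathrm{#1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathfrak{X}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\im}{Im}

\title{A short proof that MADD and its scalable version classify alike}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mean Absolute Difference of Distances (MADD) is an effective dissimilarity for classifying high-dimensional data, but it is expensive to compute from a large training sample. Ghosh, Saha and Sarkar (2026) compute it from a few representative observations instead. Their main theorem says that the two resulting nearest neighbor classifiers agree asymptotically if the approximation error vanishes and the margin does not. They support it with a bound on the approximation error, derived from the theory of strongly Rayleigh measures. In this article, we give short, self-contained proofs of both results. The main theorem follows from one comparison of two training observations. The error bound follows from the inequality of arithmetic and geometric means, applied to the zeros of a polynomial in one variable. No theory of negative dependence is needed, and the constants improve.
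\end{abstract}

\section{Introduction}\label{sec:intro}

A nearest neighbor (NN) classifier gives a test observation the label of the closest training observation, so its success depends on how closeness is measured. In high dimensions, the Euclidean distance can be a poor choice, because a difference in scale between two populations may mask their difference in location \citep{hall}. The Mean Absolute Difference of Distances (MADD) of \citet{pal} avoids this problem by comparing two points through their distances to the rest of the training sample. With $n$ training observations in dimension $d$, however, a direct implementation takes $\bigO(n^2d)$ operations per test observation.

To reduce this cost, \citet{gss} compute MADD from a small representative set, drawn from each class by a fixed-size determinantal point process ($k$-DPP). They justify the method in two steps. Their main theorem (Proposition~1 there) shows that the full and scalable classifiers agree with probability tending to one, provided that the uniform approximation error tends to zero and the margin has a positive limit. Their Lemma~1 bounds the approximation error by a bias term plus $\bigO_P(\sqrt{\log n/k^\ast})$, where $k^\ast$ is the number of representatives. The second step rests on two substantial results: the strong Rayleigh property of $k$-DPPs \citep{bbl}, and the concentration inequality of \citet{pp}. The latter is in turn obtained through negative association, stochastic covering and a martingale argument.

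We reprove both steps without weakening either statement. For the main theorem, we look only at the two neighbors returned by the classifiers and compare them in one line. This is the usual comparison from empirical risk minimization \citep[Lemma~8.2]{dgl}. The original proof is already short and uses the same margin idea, so the saving here is modest. The main simplification is in the error bound, where a one-variable argument replaces both of the imported results. All the tools that we need beyond basic linear algebra and probability are proved below.

Our argument for the error bound passes through an inequality for the generating polynomial of a $k$-DPP (Lemma~\ref{lem:amgm}). This inequality is known. \citet[Lemma~13]{ad} derive it from entropy contraction for all distributions with a log-concave generating polynomial; see also \citet[Theorem~4]{ajkpv} and the earlier concavity theorems of \citet{ml}. Our direct proof borrows the ideas of restricting to a line and differentiating from the theory of hyperbolic and stable polynomials \citep{garding,bbl}, but it uses no theorem of that theory. Among related works, \citet{bardenet} prove concentration of linear statistics for DPPs, a class which does not contain all $k$-DPPs. \citet{prada} bound the joint inclusion probabilities of a $k$-DPP using linear algebra and Newton's inequality, which offers another elementary route to a Chernoff bound. We bound the moment generating function directly, and obtain the constant that Hoeffding's inequality gives for independent sampling.

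Section~\ref{sec:method} describes the two classifiers. In Section~\ref{sec:theory}, we prove the main theorem and state the error bound. Section~\ref{sec:conclusion} contains some closing comments, and the error bound is proved in Appendix~\ref{app:maths}.

\section{The Scalable Method}\label{sec:method}

Let $\sX_j$ be the training sample from class $j$, $j=1,\ldots,J$, where $J\ge2$ is fixed. Let $\sX=\sX_1\cup\cdots\cup\sX_J$ consist of $n$ observations in $\mathbb R^{d_n}$, and let $\sX^\ast\subseteq\sX$ be a representative set of size $k^\ast\ge2$. Observations are distinguished by their indices, so a test observation $\vec Z$ is never a member of $\sX$. For $\vec X,\vec V\in\sX$, put
\[
w_{\vec X}(\vec V)=d_n^{-1/2}\,\big|\,\|\vec Z-\vec V\|-\|\vec X-\vec V\|\,\big|\quad\text{if }\vec V\ne\vec X,
\qquad w_{\vec X}(\vec X)=0.
\]
After scaling by $d_n^{-1/2}$, MADD and its scalable version are
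\begin{equation}\label{eq:madd}
\widetilde\rho(\vec Z,\vec X)=\frac{1}{n-1}\sum_{\vec V\in\sX}w_{\vec X}(\vec V)
\quad\text{and}\quad
\widetilde\rho_{\rm sc}(\vec Z,\vec X)=\frac{1}{|\sX^\ast\setminus\{\vec X\}|}\sum_{\vec V\in\sX^\ast}w_{\vec X}(\vec V).
\end{equation}
The NN-MADD classifier $\delta$ returns the label of a minimizer of $\widetilde\rho(\vec Z,\cdot)$ over $\sX$. The NN-MADD$_{\rm sc}$ classifier $\delta_{\rm sc}$ does the same with $\widetilde\rho_{\rm sc}(\vec Z,\cdot)$. Ties may be broken by any fixed rule.

\subsection{Sampling of Representative Observations}\label{sec:dpp}

Let $\mat L$ be a real, symmetric, positive semi-definite $N\times N$ matrix of rank at least $k\ge1$. A random $k$-element subset $S$ of $\{1,\ldots,N\}$ is a \emph{$k$-DPP} with matrix $\mat L$ if $\pr(S=A)$ is proportional to the principal minor $\det(\mat L_A)$ for $|A|=k$ \citep{kt}.

Given the training sample, one draws a $k_j$-DPP from each $\sX_j$, independently across classes and independently of $\vec Z$. The union of these samples is $\sX^\ast$, so that $k^\ast=k_1+\cdots+k_J$. \citet{gss} build the matrices from a Gaussian kernel, but our arguments do not depend on this choice.

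\section{Theoretical Behavior of the Scalable Classifier}\label{sec:theory}

We let $n\to\infty$ and allow $d_n$ to vary arbitrarily with $n$. Write $\widetilde\rho(\vec Z,\sX_j)=\min_{\vec X\in\sX_j}\widetilde\rho(\vec Z,\vec X)$. Following \citet{gss}, define the \emph{approximation error} and the \emph{margin} by
\begin{align*}
\widetilde\beta_n(\vec Z)&=\max_{\vec X\in\sX}\big|\widetilde\rho_{\rm sc}(\vec Z,\vec X)-\widetilde\rho(\vec Z,\vec X)\big|,\\
\widetilde\gamma_n(\vec Z)&=\min_{j\ne\delta(\vec Z)}\widetilde\rho(\vec Z,\sX_j)-\widetilde\rho(\vec Z,\sX_{\delta(\vec Z)}).
\end{align*}
Let $Y$ be the true label of $\vec Z$. The misclassification probability of $\delta$ is $R_n(\delta)=\pr(\delta(\vec Z)\ne Y\mid\sX,\sX^\ast)$, and $R_n(\delta_{\rm sc})$ is defined likewise. The main theorem of \citet{gss} is the following.

\begin{proposition}\label{prop:main}
Suppose that $\widetilde\beta_n(\vec Z)\overset{P}{\to}0$ and $\widetilde\gamma_n(\vec Z)\overset{P}{\to}\gamma>0$. Then $\pr\big(\delta_{\rm sc}(\vec Z)\ne\delta(\vec Z)\big)\to0$. If these assumptions hold for test observations from every class, with $\gamma$ allowed to depend on the class, then $|R_n(\delta_{\rm sc})-R_n(\delta)|\to0$ in mean, and hence in probability.
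\end{proposition}

\begin{proof}
Let $\vec X$ and $\vec X'$ be the nearest neighbors chosen by $\delta$ and $\delta_{\rm sc}$, respectively. If their labels differ, then the definitions of $\widetilde\gamma_n$, of $\widetilde\beta_n$ and of $\vec X'$ give, in this order,
\begin{equation}\label{eq:chain}
\widetilde\gamma_n(\vec Z)
\le\widetilde\rho(\vec Z,\vec X')-\widetilde\rho(\vec Z,\vec X)
\le\widetilde\rho_{\rm sc}(\vec Z,\vec X')-\widetilde\rho_{\rm sc}(\vec Z,\vec X)+2\widetilde\beta_n(\vec Z)
\le2\widetilde\beta_n(\vec Z).
\end{equation}
This has probability tending to zero, since $\widetilde\gamma_n(\vec Z)-2\widetilde\beta_n(\vec Z)\overset{P}{\to}\gamma>0$. For the second claim, the classifiers incur the same loss whenever they agree, so
\[
\E\big|R_n(\delta_{\rm sc})-R_n(\delta)\big|
\le\sum_{j=1}^J\pr(Y=j)\,\pr\big(\delta_{\rm sc}(\vec Z)\ne\delta(\vec Z)\mid Y=j\big)\to0.\qedhere
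\]
\end{proof}

The proof needs no estimate for the class-wise minima of $\widetilde\rho_{\rm sc}$, and it is valid for every way of choosing $\sX^\ast$. Its last display also bounds the difference between the unconditional misclassification probabilities. Moreover, \eqref{eq:chain} shows that the weaker assumption $\pr\big(\widetilde\gamma_n(\vec Z)>2\widetilde\beta_n(\vec Z)\big)\to1$ is enough, an extension also noted by \citet{gss}.

The sampling scheme matters only when we ask how small $\widetilde\beta_n(\vec Z)$ is. Let $p_{\vec V}=\pr(\vec V\in\sX^\ast\mid\sX)$, and define
\[
\widetilde\mu_{\vec X}=\frac1{k^\ast}\sum_{\vec V\in\sX}p_{\vec V}\,w_{\vec X}(\vec V),\qquad
b_n(\vec Z)=\max_{\vec X\in\sX}\big|\widetilde\mu_{\vec X}-\widetilde\rho(\vec Z,\vec X)\big|,\qquad
C_n=\max_{\vec X\in\sX}\frac{\|\vec Z-\vec X\|}{\sqrt{d_n}}.
\]
Here, $b_n(\vec Z)$ is the bias term in Lemma~1 of \citet{gss}. For the scheme of Section~\ref{sec:dpp}, we prove in Appendix~\ref{app:maths} that
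\begin{equation}\label{eq:rate}
\widetilde\beta_n(\vec Z)\le b_n(\vec Z)+\bigO_P\left(\sqrt{\frac{\log n}{k^\ast}}\right)
\quad\text{whenever } C_n=\bigO_P(1).
\end{equation}
This contains their lemma, whose assumptions bound $C_n$ by a constant. In particular, the first assumption of Proposition~\ref{prop:main} holds if $C_n=\bigO_P(1)$, $b_n(\vec Z)\overset{P}{\to}0$ and $k^\ast/\log n\to\infty$.

\section{Concluding Remarks}\label{sec:conclusion}

We have given elementary proofs of the agreement theorem for scalable MADD and of the error bound that supports it. The theory of strongly Rayleigh measures controls every Lipschitz function of the representative set. Apart from its normalization, scalable MADD is just a sum over that set, and for a sum one real-rooted polynomial is enough.

We have not addressed when the bias $b_n(\vec Z)$ vanishes. \citet{gss} discuss this question heuristically, and it is not part of either result proved here. A rigorous answer under natural conditions on the populations would make Proposition~\ref{prop:main} easier to apply.

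\appendix
\section{Additional Mathematical Details}\label{app:maths}

We use two classical facts, and recall their proofs.
\begin{itemize}
\item[(a)] \emph{Gauss--Lucas theorem for a half-plane. If all zeros of a non-constant polynomial $f$ have negative imaginary part, then so do all zeros of $f'$.} Indeed, let $z_1,z_2,\ldots$ be the zeros of $f$, with multiplicity. For $\im s\ge0$, every term of $f'(s)/f(s)=\sum_\ell(s-z_\ell)^{-1}$ has negative imaginary part.
\item[(b)] \emph{The lemma of \citet{hoeffding}. If $0\le W\le C$, then $\log\E e^{\theta W}\le\theta\,\E W+\theta^2C^2/8$ for all real $\theta$.} Indeed, the second derivative of the left side is the variance of a distribution on $[0,C]$, so it is at most $C^2/4$. Now apply Taylor's formula at $0$.
\end{itemize}
The first lemma compares a $k$-DPP with $k$ independent draws from its normalized inclusion probabilities.

\begin{lemma}\label{lem:amgm}
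Let $S$ be a $k$-DPP on $\{1,\ldots,N\}$ with matrix $\mat L$, and let $p_i=\pr(i\in S)$. For all $x_1,\ldots,x_N>0$,
\[
\E\prod_{i\in S}x_i\le\Big(\frac1k\sum_{i=1}^Np_ix_i\Big)^k.
\]
\end{lemma}

\begin{proof}
The polynomial $q(t)=\E\prod_{i\in S}(t+x_i)$ is monic of degree $k$ and has positive coefficients. It suffices to show that its zeros are real. For then $q(t)=\prod_{\ell=1}^k(t+a_\ell)$ with all $a_\ell>0$, and comparing coefficients gives
\[
\prod_{\ell=1}^k a_\ell=\E\prod_{i\in S}x_i
\quad\text{and}\quad
\sum_{\ell=1}^k a_\ell=\sum_{i=1}^Np_ix_i.
\]
The claim is then the inequality of arithmetic and geometric means for $a_1,\ldots,a_k$.

Non-real zeros come in conjugate pairs, so we fix $t$ with $\im t>0$ and show that $q(t)\ne0$. Write $\mat L=\mat B\mat B^\top$, where $\mat B$ is a real $N\times r$ matrix of rank $r\ge k$, and put $\mat D=\operatorname{diag}(t+x_1,\ldots,t+x_N)$. If $\lambda$ is an eigenvalue of $\mat B^\top\mat D\mat B$ with unit eigenvector $\vec u\in\mathbb C^r$, then
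\[
\im\lambda=\im\sum_{i=1}^N(t+x_i)\,|(\mat B\vec u)_i|^2=\|\mat B\vec u\|^2\,\im t>0.
\]
Thus all zeros of $f(s)=\det(s\mat I_r+\mat B^\top\mat D\mat B)$ have negative imaginary part. Applying (a) $r-k$ times gives $f^{(r-k)}(0)\ne0$; that is, the coefficient of $s^{r-k}$ in $f$ is non-zero. By Sylvester's determinant identity and expansion in principal minors, for $s\ne0$,
\[
f(s)=s^{r-N}\det(s\mat I_N+\mat D\mat L)
=\sum_{A\subseteq\{1,\ldots,N\}}s^{r-|A|}\det(\mat L_A)\prod_{i\in A}(t+x_i).
\]
So this coefficient equals $q(t)\sum_{|A|=k}\det(\mat L_A)$, and $q(t)\ne0$.
\end{proof}

We now obtain a finite-sample form of \eqref{eq:rate}. It implies \eqref{eq:rate} because, for each fixed $\varepsilon$, the expression in braces below is $\bigO(\sqrt{\log n/k^\ast})$.

\begin{lemma}\label{lem:bound}
Let $\sX^\ast$ be drawn as in Section~\ref{sec:dpp}, and let $0<\varepsilon<1$. Given $\sX$ and $\vec Z$, with probability at least $1-\varepsilon$,
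\[
\widetilde\beta_n(\vec Z)\le b_n(\vec Z)+C_n\left\{\sqrt{\frac{\log(2n/\varepsilon)}{2k^\ast}}+\frac1{k^\ast}\right\}.
\]
\end{lemma}

\begin{proof}
We condition on $\sX$ and $\vec Z$ throughout. The triangle inequality gives $0\le w_{\vec X}(\vec V)\le C_n$, so we may assume that $C_n>0$. Fix $\vec X\in\sX$ and put $T_{\vec X}=\sum_{\vec V\in\sX^\ast}w_{\vec X}(\vec V)$. For each $j$, the numbers $p_{\vec V}/k_j$, $\vec V\in\sX_j$, form a probability distribution. Independence across classes, Lemma~\ref{lem:amgm} and (b) therefore give, for all real $\theta$,
\[
\E e^{\theta T_{\vec X}}
\le\prod_{j=1}^J\Big(\sum_{\vec V\in\sX_j}\frac{p_{\vec V}}{k_j}\,e^{\theta w_{\vec X}(\vec V)}\Big)^{k_j}
\le\exp\Big(\theta k^\ast\widetilde\mu_{\vec X}+\frac{k^\ast\theta^2C_n^2}{8}\Big).
\]
For $a>0$, Markov's inequality with $\theta=\pm4a/C_n^2$ and a union bound over $\vec X$ yield
\begin{equation}\label{eq:tail}
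\pr\Big(\max_{\vec X\in\sX}\big|T_{\vec X}/k^\ast-\widetilde\mu_{\vec X}\big|>a\Big)\le2n\exp\big(-2k^\ast a^2/C_n^2\big).
\end{equation}
The denominator of $\widetilde\rho_{\rm sc}$ in \eqref{eq:madd} is $k^\ast$ or $k^\ast-1$, so
\[
\big|\widetilde\rho_{\rm sc}(\vec Z,\vec X)-T_{\vec X}/k^\ast\big|\le\widetilde\rho_{\rm sc}(\vec Z,\vec X)/k^\ast\le C_n/k^\ast.
\]
Outside the event in \eqref{eq:tail}, we thus have $\widetilde\beta_n(\vec Z)\le C_n/k^\ast+a+b_n(\vec Z)$. It remains to choose $a$ so that the right side of \eqref{eq:tail} equals $\varepsilon$.
\end{proof}

\begin{remark}
When $C_n\le C$, the counterpart of \eqref{eq:tail} in \citet{gss} is $2nJ\exp\{-k^\ast a^2/(32C^2J^2)\}$. Their calculation takes the denominator of $\widetilde\rho_{\rm sc}$ to be $k^\ast$ throughout; our term $C_n/k^\ast$ accounts for the case $\vec X\in\sX^\ast$. Their proof does not use independence across classes, and ours can also do without it. Applying the exponential bound to each class sum separately, with deviation $k^\ast a/J$, replaces the right side of \eqref{eq:tail} by $2nJ\exp\{-2k^\ast a^2/(C_n^2J^2)\}$, which still gives \eqref{eq:rate}.
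\end{remark}

\begin{thebibliography}{99}

\bibitem[Anari and Derezi\'nski(2020)]{ad}
Anari, N. and Derezi\'nski, M. (2020). Isotropy and log-concave polynomials: Accelerated sampling and high-precision counting of matroid bases. arXiv:2004.09079.

\bibitem[Anari et~al.(2021)]{ajkpv}
Anari, N., Jain, V., Koehler, F., Pham, H.~T., and Vuong, T.-D. (2021). Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105.

\bibitem[Bardenet et~al.(2024)]{bardenet}
Bardenet, R., Ghosh, S., Simon-Onfroy, H., and Tran, H.-S. (2024). Small coresets via negative dependence: DPPs, linear statistics, and concentration. arXiv:2411.00611.

\bibitem[Borcea et~al.(2009)]{bbl}
Borcea, J., Br\"and\'en, P., and Liggett, T.~M. (2009). Negative dependence and the geometry of polynomials. \emph{Journal of the American Mathematical Society}, 22:521--567.

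\bibitem[Devroye et~al.(1996)]{dgl}
Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[G{\aa}rding(1959)]{garding}
G{\aa}rding, L. (1959). An inequality for hyperbolic polynomials. \emph{Journal of Mathematics and Mechanics}, 8:957--965.

\bibitem[Ghosh et~al.(2026)]{gss}
Ghosh, A., Saha, A., and Sarkar, S. (2026). A scalable version of MADD for big-data classification. arXiv:2607.08334.

\bibitem[Hall et~al.(2005)]{hall}
Hall, P., Marron, J.~S., and Neeman, A. (2005). Geometric representation of high dimension, low sample size data. \emph{Journal of the Royal Statistical Society, Series B}, 67:427--444.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Kulesza and Taskar(2012)]{kt}
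Kulesza, A. and Taskar, B. (2012). Determinantal point processes for machine learning. \emph{Foundations and Trends in Machine Learning}, 5:123--286.

\bibitem[Marcus and Lopes(1957)]{ml}
Marcus, M. and Lopes, L. (1957). Inequalities for symmetric functions and Hermitian matrices. \emph{Canadian Journal of Mathematics}, 9:305--312.

\bibitem[Pal et~al.(2016)]{pal}
Pal, A.~K., Mondal, P.~K., and Ghosh, A.~K. (2016). High dimensional nearest neighbor classification based on mean absolute differences of inter-point distances. \emph{Pattern Recognition Letters}, 74:1--8.

\bibitem[Pemantle and Peres(2014)]{pp}
Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combinatorics, Probability and Computing}, 23:140--160.

\bibitem[Prada-Corral et~al.(2026)]{prada}
Prada-Corral, M., Emara, Y., O'Donnell, T.~J., Cotterell, R., and Vieira, T. (2026). A model of diverse sampling from language models. arXiv:2611.25003.

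\end{thebibliography}
\end{document}
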